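# A Short Proof of the Fastest Consensus Weights on Perfect and Complete $n$-ary Tree Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—Consider a rooted tree of depth $m$ in which every node at depth $i-1$ has $n_i$ children, with $n_1\ge2$. Jafarizadeh found that distributed averaging on this tree is fastest with weight $2/(n_1+2)$ on the first level of edges and $1/(n_i+1)$ on each level $i\ge2$. We derive this result and the optimal convergence rate from one identity between quadratic forms, two test vectors and the triangle inequality. No symmetry reduction, eigenvalue interlacing or semidefinite duality is needed. The proof also shows that the optimum is unique.

When the same tree is attached at its root to an arbitrary connected network, we prove that some optimal weighting keeps the values $1/(n_i+1)$ on the levels $i\ge2$. The first-level weight then depends on the rest of the network.

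## I. INTRODUCTION

In distributed averaging, each node of a network repeatedly replaces its value by a linear combination of its own value and those of its neighbors. Choosing the coefficients that give the quickest convergence is the Fastest Distributed Consensus (FDC) problem. It is a semidefinite program [1], as is the related fastest mixing Markov chain problem [2]. The path has a self-contained solution in [3], and the use of graph symmetry is developed in [4]. Star networks and several kinds of branches are treated in [5, 6].

For trees whose branching depends only on depth, the optimal weights are due to Jafarizadeh [7]. His proof restricts the weights to edge orbits, block diagonalizes the weight matrix, and selects two blocks by interlacing. It then passes to the dual semidefinite program and solves the slackness conditions by induction on trigonometric recurrences. It is written out for perfect trees, while the results for complete trees and branches are stated by analogy. The later treatment of Markov chains on these trees in [8] also rests on symmetry and semidefinite programming.

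This paper gives a direct proof that covers perfect and complete trees together. The extreme eigenvalues are governed by two sums of squares whose cross terms cancel. Their average is therefore diagonal, and its coefficients are the reciprocals of the optimal weights.

Several ingredients have earlier sources. The two sums of squares are, up to signs, the Gram forms of [7]. Certifying an optimal diagonal scaling by two vectors whose entries have equal moduli is the idea of Forsythe and Straus [9] (see also [10]), and a relation of this kind appears among the slackness conditions of [7]. The edge version of the Laplacian is classical (see, e.g., [11]), and estimating an operator on a tree through its level norms is a standard device. The contribution here is to show that these ingredients suffice.

Section II states the problem in terms of flows. Section III presents the results, Section IV proves them, and Section V concludes.

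## II. PRELIMINARIES

This section fixes notation and proves the one lemma that we need.

### A. Distributed Consensus

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph with real edge weights $w$ of either sign. The averaging iteration is $x(t+1)=Wx(t)$, where

$$W=I-L,\qquad (Lx)_v=\sum_{u:\{u,v\}\in\mathcal E}w_{uv}(x_v-x_u).$$

Write $\mathrm{SLEM}(w)$ for the largest modulus of an eigenvalue of $W$ on $\mathbf 1^\perp$. For a convergent iteration this is the Second Largest Eigenvalue Modulus. The FDC problem is to minimize $\mathrm{SLEM}(w)$. The minimum exists and is less than one, because $\mathrm{SLEM}$ is continuous, tends to infinity with $\|w\|$, and is less than one for small equal positive weights.

Allowing nonsymmetric $W$ with unit row and column sums does not improve the convergence factor $\|W-\mathbf 1\mathbf 1^T/|\mathcal V|\|_2$, since passing to $(W+W^T)/2$ does not increase it.

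Call $w$ *nondegenerate* if $x^*Lx>0$ for every nonconstant $x$. This holds whenever $\mathrm{SLEM}(w)<1$. For $\lambda>0$, the condition $|1-\lambda|\le s$ is equivalent to $(1-s)\lambda\le\lambda^2\le(1+s)\lambda$. Hence a nondegenerate $w$ has $\mathrm{SLEM}(w)\le s$ if and only if

$$(1-s)\,x^*Lx\le\|Lx\|^2\le(1+s)\,x^*Lx\qquad\text{for all }x\in\mathbb C^{\mathcal V}.\tag{1}$$

### B. Flows on Trees

In a tree with root $o$, let $p(v)$ be the parent of $v$, and label the edge $\{p(v),v\}$ by $v$. The *level* of this edge is the depth of $v$. A *flow* $f$ assigns a complex number $f_v$ to each edge. With the convention $f_o=0$, put

$$(Bf)_v=f_v-\sum_{c:\,p(c)=v}f_c,\qquad E_w(f)=\sum_{v\ne o}\frac{|f_v|^2}{w_v}.$$

*Lemma 1.* On a tree, $\mathrm{SLEM}(w)<1$ implies that all weights are positive. For positive weights, $\mathrm{SLEM}(w)\le s$ if and only if

$$(1-s)E_w(f)\le\|Bf\|^2\le(1+s)E_w(f)\qquad\text{for all flows }f.\tag{2}$$

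*Proof.* The indicator $x$ of $v$ and its descendants has $x^*Lx=w_v$, which gives the first claim. For the second, positive weights are nondegenerate, so (1) applies. Set $f_v=w_v(x_v-x_{p(v)})$. On a tree every flow arises in this way. Since $Lx=Bf$ and $x^*Lx=E_w(f)$, condition (1) becomes (2). ∎

## III. MAIN RESULTS

This section gives the optimal weights and the optimal *SLEM*. Let $T(n_1,\dots,n_m)$ be the tree of depth $m\ge1$ in which each node at depth $i-1$ has $n_i\ge1$ children. We assume $n_1\ge2$, which corresponds to the assumption $n\ge2$ in [7]. This cannot be dropped: the optimal weight of a single edge is $1/2$, not $2/3$.

### A. Perfect $n$-ary tree Network

The perfect tree is $T(n,\dots,n)$. Define the Chebyshev polynomials by $U_{-1}=0$, $U_0=1$ and $U_{k+1}(t)=2tU_k(t)-U_{k-1}(t)$.

*Theorem 1.* On the perfect $n$-ary tree of depth $m$, with $n\ge2$, the unique optimal weights are $2/(n+2)$ on level 1 and $1/(n+1)$ on all other levels. The optimal *SLEM* is $2\sqrt n\,t/(n+1)$, where $t$ is the largest real root of

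$$(n+2)U_m(t)=\sqrt n\,(n+1)U_{m-1}(t)+nU_{m-2}(t).\tag{3}$$

Since $U_k(\cos\theta)=\sin((k+1)\theta)/\sin\theta$, these are formulas (26) and (27) of [7], with $\theta$ imaginary when $t>1$. For $m=3$, $n=2$, the *SLEM* is the largest root of $18s^3-9s^2-10s+2$. This root is $0.958624\ldots$, as in Table 1 of [7].

### B. Complete $n$-ary tree Network

*Theorem 2.* On $T(n_1,\dots,n_m)$ with $n_1\ge2$, the unique minimizer of $\mathrm{SLEM}$ over all real edge weights gives every edge of level $i$ the weight $\hat w_i$, where

$$\hat w_1=\frac2{n_1+2},\qquad \hat w_i=\frac1{n_i+1}\quad(2\le i\le m).$$

The minimum is the largest eigenvalue $\hat s$ of the $m\times m$ matrix $J$ whose nonzero entries are

$$J_{11}=\frac{n_1}{n_1+2},\qquad J_{i-1,i}=J_{i,i-1}=\sqrt{n_i\hat w_{i-1}\hat w_i}\quad(2\le i\le m).$$

For example, $T(2,3)$ has $\hat s=(1+\sqrt7)/4=0.911437\ldots$, as in Table 2 of [7].

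### C. Perfect and Complete $n$-ary tree Branches

Now identify the root $o$ of the tree with a node of an arbitrary connected graph $H$. Attachment by a bridge is the case in which $o$ has exactly one neighbor in $H$.

*Theorem 3.* Let $n_1\ge2$, and let $w$ be a weighting of this network with $\mathrm{SLEM}(w)<1$. There is a weighting $w'$ with $\mathrm{SLEM}(w')\le\mathrm{SLEM}(w)$ that agrees with $w$ on $H$, is constant on level 1, and equals $1/(n_i+1)$ on each level $i\ge2$. In particular, some optimal weighting has these values on the levels $i\ge2$, whatever $H$ is.

The branch statement in [7] makes an exception only for the bridge. Level 1 must also be excepted, as two applications of Theorem 2 show.

- A bridge from $o$ to the root of $T(n_2,\dots,n_m)$ (a single node if $m=1$) produces $T(n_1+1,n_2,\dots,n_m)$. The first level of the branch must then have weight $2/(n_1+3)$.
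- The same branch also hangs by a bridge inside $T(2,n_1,\dots,n_m)$. There its first level must have weight $1/(n_1+1)$.

For $n_1\ge2$, these two values differ from each other and from $2/(n_1+2)$.

## IV. PROOFS OF MAIN RESULTS

Subsection A contains the whole proof of optimality on trees. Subsection B converts the rate into formula (3), and Subsection C treats branches. Terms with index $m+1$ are read as zero.

### A. Proof of Theorem 2

For $a\in\mathbb R^m$ define

$$C_\pm(a)=\sum_{i=1}^m\big(a_i\pm\sqrt{n_{i+1}}\,a_{i+1}\big)^2.$$

Expanding the squares gives the key identity

$$n_1a_1^2+C_+(a)=D(a)+A(a),\qquad C_-(a)=D(a)-A(a),\tag{4}$$

where

$$D(a)=\sum_{i=1}^m\frac{a_i^2}{\hat w_i},\qquad A(a)=\frac{n_1}2a_1^2+2\sum_{i=2}^m\sqrt{n_i}\,a_{i-1}a_i .$$

The substitution $a_i=\sqrt{\hat w_i}\,y_i$ turns $A/D$ into the Rayleigh quotient of $J$. Thus $\hat s=\max_{a\ne0}A(a)/D(a)$. Since $C_-$ vanishes only at $a=0$, we have $\hat s<1$.

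**No weighting does better than $\hat s$.** Let $w$ be any weighting with $s=\mathrm{SLEM}(w)<1$, and let $a\in\mathbb R^m$. Let $N_i=n_1\cdots n_i$ be the number of nodes at depth $i$, and let $\omega$ be a primitive $n_1$-th root of unity. For $v$ at depth $i$ in the subtree of the $k$-th child of the root, put

$$f^+_v=(-1)^i\frac{a_i}{\sqrt{N_i}},\qquad f^-_v=\omega^k\frac{a_i}{\sqrt{N_i}}.\tag{5}$$

At such a node, $|(Bf^\pm)_v|^2=(a_i\pm\sqrt{n_{i+1}}\,a_{i+1})^2/N_i$. At the root, $(Bf^+)_o=\sqrt{n_1}\,a_1$, and $(Bf^-)_o=0$ because $n_1\ge2$. By (4), $\|Bf^\pm\|^2=D(a)\pm A(a)$.

The two flows have equal moduli on every edge, so $E_w(f^+)$ and $E_w(f^-)$ have a common value $E$. Lemma 1 gives

$$D(a)+A(a)\le(1+s)E,\qquad D(a)-A(a)\ge(1-s)E.\tag{6}$$

Eliminating $E$ yields $A(a)\le sD(a)$. As $a$ was arbitrary, $s\ge\hat s$.

**The weights $\hat w$ attain $\hat s$.** Let $f$ be any flow. Let $a_i$ and $z_i$ be the Euclidean norms of $f$ and $Bf$ restricted to depth $i$, so that $E_{\hat w}(f)=D(a)$. By Cauchy–Schwarz, the sums $\sum_{p(c)=v}f_c$, for $v$ at depth $i$, form a vector of norm at most $\sqrt{n_{i+1}}\,a_{i+1}$. The triangle inequality then gives

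$$z_0\le\sqrt{n_1}\,a_1,\qquad |z_i-a_i|\le\sqrt{n_{i+1}}\,a_{i+1}\quad(1\le i\le m).\tag{7}$$

Define $b_i=z_i+\sqrt{n_{i+1}}\,b_{i+1}$ for $i=m,\dots,1$. By (7), using downward induction for the first assertion,

$$0\le a_i\le b_i,\qquad C_-(b)=\sum_{i=1}^m z_i^2\le C_+(a).\tag{8}$$

Combining (4), (7) and (8) with $A\le\hat sD$, we obtain

$$(1-\hat s)D(a)\le(1-\hat s)D(b)\le C_-(b)\le\|Bf\|^2\le n_1a_1^2+C_+(a)\le(1+\hat s)D(a).$$

By Lemma 1, $\mathrm{SLEM}(\hat w)\le\hat s$. This proves that $\hat w$ is optimal, with value $\hat s$.

**Uniqueness.** In the variables $a_i$, the eigenvalue equation $Jy=sy$ reads

$$\begin{aligned}n_1a_1+2\sqrt{n_2}\,a_2&=s(n_1+2)a_1,\\ \sqrt{n_i}\,a_{i-1}+\sqrt{n_{i+1}}\,a_{i+1}&=s(n_i+1)a_i\qquad(2\le i\le m).\end{aligned}\tag{9}$$

Fix a maximizer $a$ of $A/D$. Taking absolute values, we may assume $a\ge0$. It solves (9) with $s=\hat s$, so a zero entry would force its neighbors, and hence all entries, to vanish. Thus $a>0$.

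For this $a$ and any optimal $w$, (6) forces $E=D(a)$. The nonnegative form $(1+\hat s)E_w(f)-\|Bf\|^2$ therefore vanishes at $f^+$, so $f^+$ lies in its kernel:

$$(1+\hat s)f^+_v/w_v=(B^TBf^+)_v\qquad\text{for every edge }v.$$

Since $f^+$ is independent of $w$ and has no zero entry, this determines $w$. ∎

### B. Proof of Theorem 1

The weights are given by Theorem 2. Put $n_i=n$ and $s=2\sqrt n\,t/(n+1)$ in (9). The second line becomes $a_{i-1}+a_{i+1}=2ta_i$, so $a_i=a_mU_{m-i}(t)$. Using $2tU_{m-1}=U_m+U_{m-2}$, the first line has a solution with $a_m\ne0$ exactly when

$$nU_{m-1}(t)+2\sqrt n\,U_{m-2}(t)=\frac{\sqrt n\,(n+2)}{n+1}\big(U_m(t)+U_{m-2}(t)\big).$$

This rearranges to (3). The largest eigenvalue of $J$ thus corresponds to the largest real root of (3). ∎

### C. Proof of Theorem 3

Let $s=\mathrm{SLEM}(w)$. We show that two numbers $\gamma_\pm$ summarize what the rest of the network requires of the tree. We then choose new weights that meet the same requirements.

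**Separating the tree from $H$.** As in Lemma 1, the tree weights are positive. Describe $x$ by its restriction $h$ to $H$ and by the flow $f_v=w_v(x_v-x_{p(v)})$ on the tree. Every pair $(h,f)$ occurs. Writing $L_H$ for the weighted Laplacian of $H$, and extending $L_Hh$ and $Bf$ by zero, we have

$$Lx=L_Hh+Bf,\qquad x^*Lx=h^*L_Hh+E_w(f).$$

Taking $f=0$ shows that $h^*L_Hh>0$ for nonconstant $h$. Hence the weighting stays nondegenerate if the tree weights are replaced by any positive numbers.

Let $e_o$ be the unit vector at $o$, and define

$$S_w^\pm(f)=\pm\Big[(1\pm s)E_w(f)-\sum_{v\ne o}|(Bf)_v|^2\Big],$$

$$\Phi^\pm(h,\sigma)=\pm\Big[\|L_Hh+\sigma e_o\|^2-(1\pm s)h^*L_Hh\Big].$$

Condition (1) is equivalent to

$$S_w^\pm(f)\ge\Phi^\pm\big(h,(Bf)_o\big)\qquad\text{for all }h,f\text{ and both signs}.\tag{10}$$

The functions $\Phi^\pm$ do not involve the tree weights.

**The old weights.** Let $r_i$ be the mean of $1/w_v$ over level $i$, and put

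$$R(a)=\sum_{i=1}^m r_ia_i^2,\qquad P_\pm=\pm\big[(1\pm s)R-C_\pm\big].$$

As in (5), consider the flows $g_v^\pm=\zeta_k(\mp1)^ia_i/\sqrt{N_i}$, where $|\zeta_k|=1$. They satisfy $S_w^\pm(g^\pm)=P_\pm(a)$. With $\zeta_k=\omega^k$ and $h=0$, (10) gives $P_\pm\ge0$. Therefore

$$\gamma_\pm:=\inf\{P_\pm(a):a_1=1\}\ge0,\qquad P_\pm(a)\ge\gamma_\pm a_1^2\quad\text{for all }a.$$

With all $\zeta_k$ equal, $(Bg^\pm)_o$ can be any complex number of modulus $\sqrt{n_1}\,|a_1|$. Taking the infimum over $a_2,\dots,a_m$ in (10) gives

$$\Phi^\pm(h,\sigma)\le\gamma_\pm|\sigma|^2/n_1\qquad\text{for all }h,\sigma.\tag{11}$$

**The new weights.** Put $\rho=(\gamma_+-\gamma_-)/2$. Since $\gamma_-\le P_-(1,0,\dots,0)<1$, we have $1+\rho>0$. Set $w_1'=1/(1+\rho)$, and $w_i'=1/(n_i+1)$ for $i\ge2$. The corresponding forms satisfy $R'=\frac12(C_++C_-)+\rho a_1^2$, and consequently

$$P'_\pm=\frac{1-s}2P_++\frac{1+s}2P_-\pm(1\pm s)\rho\,a_1^2\ \ge\ \gamma_\pm a_1^2.$$

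For any flow $f$, take $a$ and $b$ as in (7) and (8). Then $E_{w'}(f)=R'(a)\le R'(b)$, so

$$S^+_{w'}(f)\ge P'_+(a)\ge\gamma_+a_1^2,\qquad S^-_{w'}(f)\ge P'_-(b)\ge\gamma_-b_1^2\ge\gamma_-a_1^2.$$

By (7), $a_1^2\ge|(Bf)_o|^2/n_1$. Together with (11), this proves (10) for $w'$. Hence $\mathrm{SLEM}(w')\le s$. ∎

## V. CONCLUSION

On perfect and complete $n$-ary trees whose root has at least two children, the optimal consensus weights can be read off from identity (4). Two flows with equal moduli show that no weighting is faster, and the triangle inequality shows that these weights attain the bound. The equality case gives uniqueness.

The same estimates apply when such a tree is attached at its root to an arbitrary connected network. There, optimal weights below the first level can be chosen without knowing the rest of the network, while the first-level weight cannot.
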